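\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\def\S{\mathbf{S}}
\def\I{\mathbf{I}}
\def\PP{\mathbf{P}}
\def\HH{\mathbf{H}}
\def\Y{\mathbf{Y}}
\def\m{\hat{\mathbf{m}}}
\def\osc{\mathop{\rm osc}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\V{\mathcal{V}}
\def\T{\mathcal{T}}
\def\E{\mathcal{E}}
\def\qed{\hspace*{\fill}$\Box$\medskip}

\title{\bf A Note on the Speed of Bivariate Kernel Backfitting:\\
A Sharp Worst-Case Threshold at Bandwidth $n^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backfitting is a standard way to fit additive models. With two predictors and Nadaraya--Watson smoothers, it is known to converge for all bandwidths $h\propto n^{-\delta}$, $0<\delta<1$, under conditions on the marginal distributions alone (Xia, 2009, \textit{Bernoulli}). We show that this guarantee can be strengthened to a polynomial bound on exactly half of the range. We use a common bandwidth and a regular compactly supported kernel, such as the Epanechnikov kernel. We construct one positive joint density with uniform marginals under which, for every $1/2<\delta<1$, both the number of iterations and the variance of the fitted values are $\exp(n^{2\delta-1+o_P(1)})$. If the density may depend on $h$, they reach $\exp\{c/(nh^2)\}$. An upper bound with an exponent of the same order holds under arbitrary dependence, provided the marginal densities are Lipschitz and positive on $[0,1]$. For such designs, polynomially many iterations suffice when $\delta\le 1/2$.
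\end{abstract}

\section{Introduction}

The backfitting algorithm of Buja, Hastie and Tibshirani (1989) estimates the additive model
\begin{equation}
Y=\alpha+m_1(U)+m_2(V)+\varepsilon,\qquad E(\varepsilon\mid U,V)=0, \label{model}
\end{equation}
by smoothing partial residuals against $U$ and $V$ in turn. Here $m_1(U)$ and $m_2(V)$ are centred and square integrable. For local polynomial smoothers, Opsomer and Ruppert (1997) obtained convergence by restricting the dependence between the predictors. Xia (2009) removed this restriction for Nadaraya--Watson smoothers by regarding them as Markov transition matrices. If the marginal densities are bounded away from zero on compact intervals, the algorithm converges with probability tending to one whenever $h\to0$ and $nh/\log n\to\infty$. His Remark 2 stresses that this covers $h\propto n^{-\delta}$ for all $0<\delta<1$.

That result gives no rate. The rates available for kernel methods need conditions on the joint density; see Mammen, Linton and Nielsen (1999) for smooth backfitting, and Lee, Mammen and Park (2010) for ordinary backfitting with $h\propto n^{-1/5}$. The closest lower bound that we know is due to Zou and Ding (2024), who showed that backfitting with Gaussian process smoothers can need at least of order $n$ iterations. Outside statistics, walks and averaging schemes on changing graphs are known to be exponentially slow in the worst case; see Avin, Kouck\'y and Lotker (2008), and Olshevsky and Tsitsiklis (2011), who credit their example to Cao, Spielman and Morse. Those examples rely on large, deliberately scheduled changes in the vertex degrees. In a random sample with uniform marginals, the kernel-weighted degrees away from the boundary are all asymptotically equal, so one might expect a polynomial bound throughout Xia's range.

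We prove that such a bound holds for $\delta\le1/2$ and fails for every $\delta>1/2$. In the second case the logarithm of the worst-case number of iterations has exact order $1/(nh^2)$. The same is true of the logarithm of the variance, so solving the normal equations directly does not remove the difficulty.

\section{Main results}

Let $(Y_i,U_i,V_i)$, $i=1,\dots,n$, be independent observations from (\ref{model}), with $Z_i=(U_i,V_i)\in[0,1]^2$. We assume the following throughout.
\begin{itemize}
\item[(K)] $K$ is a symmetric probability density, positive on $(-1,1)$, zero elsewhere and nonincreasing on $[0,1]$. It is Lipschitz on $\mathbb R$, and $K'$ has bounded variation.
\item[(H)] Both smoothers use the same nonrandom bandwidth $h$, with $h\to0$ and $nh/\log n\to\infty$.
\end{itemize}
The Epanechnikov, triangular, biweight and tricube kernels satisfy (K). Put $K_{ij}=K\{(U_i-U_j)/h\}$, $D_i=\sum_jK_{ij}$ and $\S_1=(K_{ij}/D_i)$, and define $\S_2$ likewise from the $V_i$. With $\S_j^*=(\I-\mathbf 1\mathbf 1^\top/n)\S_j$, one cycle of the algorithm is
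$$
\m_1:=\S_1^*(\Y-\m_2),\qquad \m_2:=\S_2^*(\Y-\m_1).
$$
A cycle multiplies the error in $\m_2$ by $\S_2^*\S_1^*$. So do two steps of the simultaneous update used by Xia (2009).

Since the components are identified up to constants, we measure vectors by $\osc(x)=\max_ix_i-\min_ix_i$. This is a norm on vectors modulo constants, and $\|\cdot\|_o$ denotes the corresponding operator norm. Modulo constants, $\S_2^*\S_1^*$ acts as the stochastic matrix $\PP=\S_2\S_1$. Define
$$
\Lambda_n=\|(\I-\S_2^*\S_1^*)^{-1}\|_o,\qquad
T_n=\min\{t:\|(\S_2^*\S_1^*)^t\|_o\le\tfrac12\},\qquad
\V_n=n^{-1}\mathop{\rm tr}(\HH\HH^\top),
$$
where $\HH\Y=\bar Y\mathbf 1+\m_1+\m_2$ is the limiting fit. Thus $\Lambda_n$ is the norm of the inverse whose existence Xia established, and $T_n$ is the number of cycles needed to halve every initial error. For errors of constant conditional variance $\sigma^2$, the average variance of the fitted values given the design is $\sigma^2\V_n$.

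For all designs below, with probability tending to one,
\begin{equation}
\mbox{consecutive order statistics of the $U_i$, and of the $V_i$, are at most $h/2$ apart.} \label{gap}
\end{equation}
Then $\PP$ is irreducible with a positive diagonal, so the algorithm converges and the three quantities are finite.

\begin{Theorem}
There are a constant $c=c(K)>0$ and, for each small $h$, a density $f_h$ on $[0,1]^2$ with uniform marginals, with the following property. If $nh^2\log n\to0$ and the $Z_i$ have density $f_h$, then
$$
P\Big[\min(\Lambda_n,T_n,\V_n)\ge\exp\{c/(nh^2)\}\Big]\to1 .
$$
\end{Theorem}

The next theorem shows that no form of dependence gives an exponent of larger order.

\begin{Theorem}
Suppose that $U$ and $V$ have densities on $[0,1]$ with values in $[1/C_0,C_0]$ and Lipschitz constants at most $C_0$. Their joint law is otherwise arbitrary and may depend on $n$. Then there are events $\E_n$ with $P(\E_n)\to1$ and a constant $C=C(K,C_0)$ such that, for large $n$,
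$$
E\big\{1_{\E_n}\log(1+h^2\Lambda_n)\big\}\le C\Big(1+\frac1{nh^2}\Big).
$$
Moreover, $\log T_n$ and $\log(1+\V_n)$ are $O_P\{\log n+1/(nh^2)\}$.
\end{Theorem}

\begin{Remark}\rm
The factor $h^2$ is also of the right order. If $U=V$ is uniform, then $\PP=\S_1^2$ is reversible and moves by at most $2h$. The Rayleigh quotient of $(U_1,\dots,U_n)$ gives a nontrivial eigenvalue at least $1-Ch^2$, so $\Lambda_n\ge ch^{-2}$ with probability tending to one.
\end{Remark}

\begin{Corollary}
Let $h\propto n^{-\delta}$.

{\rm(i)} If $0<\delta\le1/2$, every design in Theorem 2 has $\Lambda_n=O_P(n^{2\delta})$ and $T_n=O_P(n^{2+4\delta})$.

{\rm(ii)} There is a density $f$, depending only on $K$, positive on $(0,1)^2$ and with uniform marginals, such that for every $1/2<\delta<1$ each of $\Lambda_n$, $T_n$ and $\V_n$ equals $\exp(n^{2\delta-1+o_P(1)})$.
\end{Corollary}

\begin{Remark}\rm
Because $f$ is positive, model (\ref{model}) is identified in (ii). It also satisfies the assumptions of Xia's Corollary 1. Hence convergence and identifiability together do not imply the usual variance of order $1/(nh)$. Nor is the slowness due to a bad starting value. If the errors are $N(0,\sigma^2)$ with $\sigma>0$, independently of the design, the run started at zero needs $\exp(n^{2\delta-1+o_P(1)})$ cycles to halve its error.
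\end{Remark}

The examples work as follows. Each observation alters the stationary distribution of $\PP$ near itself by a relative amount of order $1/(nh)$. If some observations lie near a line of slope 2, the alteration passed from $V$ to $U$ differs from the one passed from $U$ to $V$. This creates a drift of order $1/(nh)$, which is absent at the population level and accumulates over $1/h$ windows. The effect is reminiscent of Parrondo's paradox, in which alternating two fair games produces a bias (Harmer and Abbott, 1999).

Our results are asymptotic and concern the worst case. The density $f$ is unbounded and has infimum zero, and the customary choice $\delta=1/5$ lies on the polynomial side. We do not treat unequal bandwidths, local polynomials or more than two predictors.

\section{Proofs}

Theorem 1 comes from a second-order expansion of the stationary distribution of $\PP$. Theorem 2 combines the spanning forest formula for Kemeny's constant (see Pitman and Tang, 2018) with a leave-one-out argument. We write $N=nh$. The positive constants $c,C$ may change from line to line.

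Both proofs use the inequality of Kiefer and Wolfowitz (1958): in one or two dimensions, the empirical distribution function of $m$ independent observations from $F$ satisfies $P(m^{1/2}\sup|F_m-F|>t)\le Ce^{-ct^2}$. For an interval or rectangle $R$, let $\Delta(R)$ be $N^{-1}$ times the largest absolute difference between the observed and expected counts of its subintervals or subrectangles. Suppose that the expected count of $R$ is $Nv$, where $1/N\le v\le C$. Conditioning on the count of $R$ and applying Bernstein's inequality to that count, we obtain
\begin{equation}
\{E\Delta(R)^8\}^{1/8}\le C(v/N)^{1/2},\qquad P\{\Delta(R)>C(\log n/N)^{1/2}\}\le n^{-2}. \label{KW}
\end{equation}

The first lemma reduces everything to $\Lambda_n$.

\begin{Lemma}
If (\ref{gap}) holds and $n\ge2$, then $\Lambda_n/2\le T_n\le Cn^2\Lambda_n^2$ and $n^{-C}\Lambda_n^2\le1+\V_n\le n^C\Lambda_n^2$.
\end{Lemma}

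\textbf{Proof}. Stochastic matrices have $o$-norm at most 1. Hence $1/2\le\Lambda_n\le\sum_t\|\PP^t\|_o\le2T_n$. The diagonal entries of $\PP$ are at least $n^{-2}$, so $\PP=n^{-2}\I+(1-n^{-2})\PP_0$ with $\PP_0$ stochastic. Expand $\PP^t-\PP^{t+1}$ in powers of $\PP_0$. By unimodality, the absolute coefficients sum to at most twice the largest binomial probability, which is $O(nt^{-1/2})$. Thus $\|\PP^t\|_o\le Cnt^{-1/2}\Lambda_n$, proving the first claim.

Let $e=(\I-\S_1)g$. Then $\sum_iD_ie_i=0$, so $\max_i|e_i|\le\osc(e)$. By (\ref{gap}) and the Cauchy--Schwarz inequality,
$$
n^{-1}K(1/2)\osc(g)^2\le\sum_{i<j}K_{ij}(g_i-g_j)^2=\sum_iD_ig_ie_i\le Cn^2\osc(g)\osc(e).
$$
Modulo constants, therefore, $\|(\I-\S_1)^{-1}\|_o\le Cn^3$, and the same holds for $\S_2$. Still modulo constants, the fixed point equations give
\begin{equation}
\Y-\m_2=(\I-\PP)^{-1}(\I-\S_2)\Y,\qquad \I-\HH=(\I-\S_1)(\I-\PP)^{-1}(\I-\S_2). \label{resid}
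\end{equation}
Hence $cn^{-6}\Lambda_n\le\|\I-\HH\|_o\le4\Lambda_n$. The rows and columns of $\I-\HH$ sum to zero, so its $o$-norm and Frobenius norm agree up to a factor $Cn$. The second claim follows. \qed

We now construct the example. Fix $0<\rho\le1/2$, an odd integer $L$ and a step $a>0$. Define the \emph{blocks}
$$
I_k=[(k-1)a,(k+1)a)\cap[0,La),\qquad k=0,\dots,L.
$$
Put the even blocks on the $u$-axis and the odd blocks on the $v$-axis. Each family partitions $[0,La)$. For $0\le k<L$, \emph{link} $k$ is a measure of mass $a$ on the rectangle with sides $I_k$ and $I_{k+1}$, chosen as follows.
\begin{itemize}
\item For even $k$ with $0<k<L/3$, a fraction $1-\rho$ of the mass is uniform. The remaining fraction, called the \emph{doubling part}, follows the law of $(x,x')$, where $x$ is uniform on $I_k$ and $x'\in I_{k+1}$ is congruent to $2x+a\rho^{20}\xi_0$ modulo $2a$. Here $\xi_0$ is independent of $x$ and uniform on $[-1,1]$.
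\item For the same $k$, link $L-1-k$ is the image of link $k$ under $(u,v)\mapsto(La-v,La-u)$.
\item All other links are uniform.
\end{itemize}
The sum of the links has a density, and its marginals are Lebesgue measure on $[0,La)$. We call it, or a translate along the diagonal, a \emph{ladder}.

\begin{Lemma}
There are $\rho,c_1>0$, depending only on $K$, for which the following holds. Let $(U,V)$ have uniform marginals on $[0,1]$. Suppose that, for an interval $J$, its law restricted to $J\times J$ is a ladder with $\rho^{-10}\le a/h\le4\rho^{-10}$, and that the events $U<\inf J$ and $V<\inf J$ coincide almost surely. The law, $J$, $L$ and $a$ may depend on $n$. If $L/(N\log n)\to\infty$, then $P\{\Lambda_n\ge\exp(c_1L/N)\}\to1$.
\end{Lemma}

\textbf{Proof}. In this proof $c$, $C$ and $O(\cdot)$ depend only on $K$, and in particular not on $\rho$. We take $\rho$ small and fixed, and then $n$ large. Lengths are measured in units of $h$, so the step is $b=a/h\asymp\rho^{-10}$. We work on the event (\ref{gap}).

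\textit{Step 1: two exact equations.} Let $\mathcal X$ be the disjoint union of the two axes. Put $K(x,y)=K(x-y)$ if $x,y$ are on the same axis and $K(x,y)=0$ otherwise. We also write $K$ for the integral operator with this kernel. On $\mathcal X^2$ define the symmetric measures
$$
\mu=N^{-1}\sum_i\{\delta_{(U_i,V_i)}+\delta_{(V_i,U_i)}\},\qquad \nu=E\mu .
$$
Their variables are written $(x,x')$ or $(y,y')$. The marginals of $\nu$ are Lebesgue measure. Let $\mu_k,\nu_k$ be the restrictions to $I_k\times I_{k+1}$, and let $\hat f(y)=\int K(y,x)\,d\mu$.

Let $\pi$ be the stationary distribution of $\PP$ and $\pi'=\pi\S_2$, so that $\pi=\pi'\S_1$. Define $\phi(u)=\sum_i\pi_i'K(u,U_i)/\{N\hat f(U_i)\}$ on the $u$-axis, and define $\phi$ on the $v$-axis in the same way from $\pi_i$ and $V_i$. Then $\phi(U_i)=\pi_i$, $\phi(V_i)=\pi'_i$ and
\begin{equation}
\phi=\T\phi,\qquad \T g(x)=\int K(x,y)\frac{g(y')}{\hat f(y)}\,d\mu . \label{stat}
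\end{equation}
Let $p_k$ be the Lebesgue average of $\phi$ over $I_k$. Let $s_k$ be the indicator of the blocks $I_j$, $j>k$, together with everything to the right of $J$ on both axes. Put
$$
\lambda_k(y)=\hat f(y)^{-1}\int K(y,x)\{s_k(x)-s_k(y)\}\,d\mu .
$$
This function vanishes except within distance 1 of the two jumps of $s_k$. Integrating (\ref{stat}) against $s_k(x)\,d\mu$ gives $\int s_k(x)\{\phi(x)-\phi(x')\}\,d\mu=\int\lambda_k(y)\phi(y')\,d\mu$. On the left, pairs with $s_k(x)=s_k(x')=1$ cancel by symmetry, leaving only link $k$. Since $\int\{\phi(x')-\phi(x)\}\,d\nu_k=b(p_{k+1}-p_k)$,
\begin{equation}
b(p_{k+1}-p_k)=\int\{\phi(x)-\phi(x')\}\,d(\mu_k-\nu_k)+\int\lambda_k(y)\phi(y')\,d\mu . \label{flux}
\end{equation}

\textit{Step 2: sampling errors.} Cut each of the $L$ steps of $J$, on both axes, into $\lceil2b\rceil$ equal \emph{cells}. For $0<j<L$ let
$$
\epsilon_j=\max_{\Gamma\subset I_j}\sum_{i=j\pm1}\Big\{\Delta(\Gamma\times I_i)+b^{-1/2}\sum_{\Gamma'\subset I_i}\Delta(\Gamma\times\Gamma')\Big\},\qquad
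e_k=N^{-1/2}+\max_j2^{-|j-k|}\epsilon_j,
$$
where $\Gamma,\Gamma'$ denote cells. Note that $e_i\le2^{|i-k|}e_k$. By (\ref{KW}) and the Cauchy--Schwarz inequality, the expression being maximized in $\epsilon_j$ has $L^8$ norm $O(N^{-1/2})$. A block has $O(b)$ cells, so $E\epsilon_j^2\le Cb^{1/4}/N$.

Resampling one observation changes $\sum_j\min(\epsilon_j,1)^2$ by $O(1/N)$, and only if the old or new point is in $J\times J$. By the inequality of Efron and Stein (1981), this sum has variance $O(Lb/N)=o(L^2/N^2)$. Using also the second part of (\ref{KW}), we may assume that
\begin{equation}
\max_ke_k=o(1),\qquad \sum_ke_k^2\le Cb^{1/4}L/N. \label{good}
\end{equation}
In Steps 2--5, block indices lie in $[L/20,3L/10]$. The iterations below lose $O(\log n)=o(L)$ indices at the ends, so all conclusions hold on $[L/10,L/4]$.

Let $\|g\|_k$ be the supremum of $|g|$ on $I_k$ plus its Lipschitz constant there, and let $\|g\|_k^*=\max_{|i-k|\le3}\|g\|_i$. A function of bounded variation is a signed mixture of indicators of intervals. Hence, if $\beta$ has supremum and variation $O(1)$ on a cell $\Gamma\subset I_j$ with $|j-k|\le3$,
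\begin{equation}
\int_{\Gamma\times I_i}\beta(y)\,d(\mu-\nu)=O(e_k),\qquad
\int_{\Gamma\times I_i}\beta(y)g(y')\,d(\mu-\nu)=O(b^{1/2}e_k\|g\|_i). \label{BV}
\end{equation}
By (K), this applies to translates of both $K$ and $K'$. In particular $\xi=\hat f-1$ satisfies $\|\xi\|_k^*\le Ce_k$. Let $Wg(y)$ be the conditional mean of $g(y')$ given $y$ under $\nu$, and let $\zeta=\xi-K\xi$. Substituting $\mu=\nu+(\mu-\nu)$ and $1/\hat f=1-\xi+\xi^2/\hat f$ in (\ref{stat}), we get from (\ref{BV})
\begin{equation}
\|(\T-KW)g\|_k\le Cb^{1/2}e_k\|g\|_k^*,\qquad \|\T1-1-\zeta\|_k\le Ce_k^2. \label{Texp}
\end{equation}
Similarly, $\lambda_k=\lambda_k^0+\lambda_k^1/\hat f$, where $\lambda_k^0=Ks_k-s_k$ and
$$
\lambda_k^1(y)=\int K(y,x)\{s_k(x)-s_k(y)\}\,d(\mu-\nu)-\lambda_k^0(y)\xi(y).
$$
The supremum and variation of $\lambda_k^1$ are $O(e_k)$, and $\int\lambda_k^0\,d\nu=0$ because $K$ is symmetric. Put $\tau_k=\int\lambda_k^0\,d(\mu-\nu)+\int\lambda_k^1\,d\nu=O(e_k)$. Then
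\begin{equation}
\int\lambda_k(y)\{1+g(y')\}\,d\mu=\tau_k+\int\lambda_k^0(y)g(y')\,d\nu+O(e_k^2+b^{1/2}e_k\|g\|_k^*). \label{leak}
\end{equation}

Write $g_k=\phi/p_k-1$ and $d_k=p_{k+1}/p_k-1$. Let $w$ be the function that equals $g_k$ on $I_k$ for each $k$. It has mean zero on every block. By (\ref{Texp}) and (\ref{leak}), equations (\ref{stat}) and (\ref{flux}) become
\begin{align}
w&=KWg_k+\zeta+O(e_k^2+b^{1/2}e_k\|g_k\|_k^*)\quad\mbox{in }\|\cdot\|_k, \label{eqw}\\
bd_k&=\int\{g_k(x)-g_k(x')\}\,d(\mu_k-\nu_k)+\tau_k+\int\lambda_k^0(y)g_k(y')\,d\nu
+O(e_k^2+b^{1/2}e_k\|g_k\|_k^*). \label{eqd}
\end{align}
By the first bound in (\ref{BV}), the first integral in (\ref{eqd}) is $O(be_k\|g_k\|_k^*)$.

\textit{Step 3: a preliminary bound.} Let $M(\Gamma)=\int_{y\in\Gamma}\phi(y')\,d\mu$, and let $M_k$ be its average over the cells of $I_k$. Cells have length at most $1/2$, so (\ref{stat}) gives $\inf_\Gamma\phi\ge cM(\Gamma)$. It also bounds $\phi(x)$ and $|\phi'(x)|$ by $C\sum M(\Gamma)$, the sum being over cells within distance 1 of $x$. By (\ref{good}) and the uniform parts of the links, $\mu(\Gamma\times\Gamma')\ge c/b$ whenever $\Gamma\subset I_k$ and $\Gamma'\subset I_{k\pm1}$. Therefore $M(\Gamma)\ge cM_{k\pm1}$ for every $\Gamma\subset I_k$. It follows that $M_k\asymp M_{k+1}$, then that $p_k\asymp M_k$, and so
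\begin{equation}
c\le p_{k+1}/p_k\le C,\qquad \inf_{I_k}\phi\ge cp_k,\qquad \|\phi\|_k\le Cbp_k. \label{harnack}
\end{equation}

\textit{Step 4: expansion of $\log(p_{k+1}/p_k)$.} For $\theta=(w,d)$ put $|\theta|_k=\|w\|_k+b^{1/2}|d_k|$ and $|\theta|_k^*=\max_{|i-k|\le3}|\theta|_i$. Let $W_1$ be the contribution of the doubling parts to $W$. It is self-adjoint and has norm $\rho/2$ on bounded functions, while $W-W_1$ annihilates functions with mean zero on each block. On $I_i$ we have
\begin{equation}
g_k=(p_i/p_k)w+(p_i/p_k-1). \label{gk}
\end{equation}
Since $b^{-1/2}\le\rho$, (\ref{harnack}) gives $\|g_k\|_k^*\le C|\theta|_k^*$ and $\|KWg_k\|_k\le C\rho|\theta|_k^*$. Thus (\ref{eqw}) and (\ref{eqd}) imply
$$
|\theta|_k\le C(\rho+b^{1/2}e_k)|\theta|_k^*+Ce_k\le2^{-7}|\theta|_k^*+Ce_k .
$$
Iterate this $r=\lceil\log n\rceil$ times. Since $|\theta|_i\le Cb$ by (\ref{harnack}), and $e_i\le8e_k$ for $|i-k|\le3$, we obtain $|\theta|_k\le Ce_k$.

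Now (\ref{gk}) gives $\|g_k-w-t_k\|_k^*\le Ce_k^2$. Here $t_k$ is constant on blocks, equal to $\sum_{k\le j<i}d_j$ on $I_i$ for $i\ge k$ and to $-\sum_{i\le j<k}d_j$ for $i<k$. Define a nonrandom linear map $\mathcal R$, on all pairs $(w,d)$, by letting the $k$th component of $\mathcal R\theta$ be
$$
\Big((KW_1w+KWt_k)|_{I_k},\ \ b^{-1}\int\lambda_k^0(y)(w+t_k)(y')\,d\nu\Big).
$$
It satisfies $|\mathcal R\theta|_k\le C\rho|\theta|_k^*\le2^{-7}|\theta|_k^*$. With $\theta^0=(\zeta,\tau/b)$, equations (\ref{eqw}) and (\ref{eqd}) say that $|\theta-\mathcal R\theta-\theta^0|_k\le Cb^{1/2}e_k^2$. Iterating again,
$$
|\theta-\theta^1|_k\le Cb^{1/2}e_k^2,\qquad\mbox{where }\ \theta^1=\sum_{i<r}\mathcal R^i\theta^0 .
$$
Let $\ell_k$ be the $d_k$-component of $\theta^0+\mathcal R\theta^1$. It is a linear functional of $\mu-\nu$ that involves only links within $O(r)$ of $k$, and $|\ell_k|\le Ce_k/b$ for every sample. Replacing $\theta$ by $\theta^1$ in the second integral of (\ref{eqd}) yields
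\begin{equation}
d_k=b^{-1}\int\{g_k(x)-g_k(x')\}\,d(\mu_k-\nu_k)+\ell_k+O(b^{-1/2}e_k^2). \label{d2}
\end{equation}
As $e_k=o(1)$, this shows that $d_k=O(e_k/b)$. Then (\ref{eqw}) reduces to $w=KW_1w+\zeta+O(e_k/b)$. Because $\rho^{10}\le4/b$, ten iterations give
$$
\|g_k-\eta\|_k^*\le Ce_k/b,\qquad\mbox{where }\ \eta=\sum_{i=0}^9(KW_1)^i\zeta .
$$
We substitute this in (\ref{d2}) and use $\log(1+d_k)=d_k+O(e_k^2/b^2)$. The result is
\begin{equation}
\log\frac{p_{k+1}}{p_k}=X_k+\ell_k+O(b^{-1/2}e_k^2),\qquad X_k=b^{-1}\int\{\eta(x)-\eta(x')\}\,d(\mu_k-\nu_k). \label{main}
\end{equation}

\textit{Step 5: the drift.} Let $k_1,k_2$ be even integers nearest to $L/9$ and $2L/9$, and sum (\ref{main}) over $k_1\le k<k_2$. By (\ref{good}), the remainders total $O(b^{-1/4}L/N)=O(\rho^{5/2}L/N)$. The variables $\ell_k$ and $X_k$ are defined for every sample, and we compute their unconditional moments.

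Write $\ell_k=N^{-1}\sum_i\{\beta_k(Z_i)-E\beta_k(Z_1)\}$, where $\beta_k$ is supported on the links within $O(r)$ of $k$. This support has probability below $1/2$, so $E\beta_k^2\le2\Var\beta_k$. Each point belongs to $O(r)$ supports. Hence $E(\sum\ell_k)^2\le Cr\sum E\ell_k^2\le CrL/N$, and $\sum\ell_k=o_P(L/N)$.

For the $X_k$, put $G=\sum_{i=0}^9(KW_1)^iK$ and $\Psi=G-GK$. The kernel of $G$ is symmetric, nonnegative and bounded by $C$. It has row integrals at most $C$ and connects only blocks whose indices differ by $O(1)$. Also $\int\Psi(x,y)\,dy=0$ for the $x$ considered here. Thus $\eta=N^{-1}\sum_j\Psi_{Z_j}$, where $\Psi_{(u,v)}=\Psi(\cdot,u)+\Psi(\cdot,v)$ and $E\Psi_{Z_j}=0$.

If $z$ has coordinates $x\in I_k$ and $x'\in I_{k+1}$ with $k_1\le k<k_2$, put $q(z,z')=b^{-1}\{\Psi_{z'}(x)-\Psi_{z'}(x')\}$. Otherwise put $q(z,z')=0$. Then
$$
\sum_kX_k=N^{-2}\sum_{i,j}\bar q(Z_i,Z_j),\qquad \bar q(z,z')=q(z,z')-Eq(Z_1,z'),
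$$
and $\bar q$ has mean zero in each argument. A link has probability $bh$, so $Eq(Z_1,Z_2)^2\le CLh^2$ and $Eq(Z_1,Z_1)^2\le CLh$. The terms with $i\ne j$ therefore contribute mean zero and variance $O(L/N^2)$. Those with $i=j$ contribute variance $O(L/N^3)$. Consequently
\begin{equation}
\sum_kX_k=\frac1{Nb}\sum_k\int\big\{\Psi(x,x)-\Psi(x',x')+(KG-GK)(x,x')\big\}\,d\nu_k+o_P(L/N), \label{mean}
\end{equation}
where we used $\Psi(x,x')-\Psi(x',x)=(KG-GK)(x,x')$.

Both marginals of $\nu_k$ have density $1/2$, so the first two terms in the integrand telescope to $O(b)$. In the third term, the uniform part of each link contributes $O(1)$, since its density is $O(1/b)$. It remains to integrate the third term over the doubling parts, each of mass $\rho b$.

As $x$ and $x'$ are on different axes, only the odd powers in $G$ matter, and those with $i\ge3$ are $O(\rho^3)$. Outside a fraction $O(1/b)$ of a doubling part, $x$ and $x'$ are more than 10 from the ends of their blocks. In that case a doubling pair $(y,y')$ with $y=x+t$, $|t|\le2$, has $y'=x'+2t+O(1/b)$. Writing $K_2=K*K$, we find that the term $i=1$ is
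$$
(K^2W_1K-KW_1K^2)(x,x')=\frac\rho2\{\gamma+O(1/b)\},\qquad
\gamma=\int\{K_2(t)K(2t)-K(t)K_2(2t)\}\,dt .
$$

We claim that $\gamma<0$. Let $\kappa$ be the convolution of $K$ and $2K(2\,\cdot)$. Then
$$
2\gamma=\int\{\kappa(t)-\kappa(t/2)\}K(t)\,dt .
$$
A convolution of symmetric unimodal densities is symmetric and unimodal, so the integrand is nonpositive. If it vanished on $(0,1)$, repeated halving and continuity would give $\kappa(1)=\kappa(0)$. But $\kappa(0)\ge K(1/2)$ and $\kappa(1)\le K(1/2)/2$. This proves the claim.

There are $L/18+O(1)$ doubling parts in (\ref{mean}). Collecting the terms,
$$
\log\frac{p_{k_2}}{p_{k_1}}=\frac LN\Big\{\frac{\gamma\rho^2}{36}+O(\rho^{5/2})+o_P(1)\Big\}.
$$
For a sufficiently small $\rho$, there is thus $c_1>0$ such that $p_{k_2}\le e^{-2c_1L/N}p_{k_1}$ with probability tending to one.

\textit{Step 6: the bottleneck.} The ladder is symmetric and (\ref{stat}) treats the axes alike. Hence the same argument gives $p_{L-k_2}\le e^{-2c_1L/N}p_{L-k_1}$, as well as (\ref{harnack}) at the reflected indices. Let $k$ be whichever of $k_2$ and $L-k_2$ has the smaller $p_k$. Put $A=\{i:s_k(U_i)=1\}$ and $Q_A=\sum_{i\in A,j\notin A}\pi_i\PP_{ij}$. A step of $\PP$ changes the index of the block containing $U_i$ by at most 6. So (\ref{harnack}) gives
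$$
Q_A\le Cnbp_k,\qquad \pi(A)\pi(A^c)\ge c\min(p_{k_1},p_{L-k_1}).
$$
Let $g$ solve $(\I-\PP)g=1_A-\pi(A)\mathbf 1$, so that $\osc(g)\le\Lambda_n$. Multiply the $i$th equation by $\pi_i$ and sum over $A$. By stationarity, the flows into and out of $A$ both equal $Q_A$, and
$$
\pi(A)\pi(A^c)=\sum_{i\notin A,j\in A}\pi_i\PP_{ij}g_j-\sum_{i\in A,j\notin A}\pi_i\PP_{ij}g_j\le Q_A\Lambda_n .
$$
Thus $\Lambda_n\ge c(nb)^{-1}e^{2c_1L/N}$. Since $\log n=o(L/N)$, the lemma follows. \qed

\textbf{Proof of Theorem 1}. Choose an odd $L$ with $\rho^{-10}\le1/(Lh)\le4\rho^{-10}$, and let $f_h$ be the density of the ladder with step $1/L$. Then $L/N\asymp1/(nh^2)$, and Lemmas 1 and 2 apply. \qed

\textbf{Proof of Theorem 2}. Constants now depend on $K$ and $C_0$, and the notation of the previous proof is no longer in force. Let $\E_n$ be the event that, on both axes, the count of every interval of length at most $h$ is within $(N^3\log n)^{1/4}=o(N)$ of its expectation. Bernstein's inequality, applied to intervals with endpoints in $n^{-1}\mathbb Z$, gives $P(\E_n^c)=O(n^{-2})$. For large $n$ this event implies (\ref{gap}).

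Let $\E_n^i$ be the corresponding event for the sample without $Z_i$, with the same centring and twice the tolerance. It contains $\E_n$ and is independent of $Z_i$. The constructions and deterministic bounds of Steps 1--3 apply to the full sample on $\E_n$ and to the reduced sample on $\E_n^i$.

\textit{Step 1: splitting the chain.} We route most transitions through $O(1/h)$ auxiliary states, in the spirit of Nummelin (1978). We describe the $u$-axis; the $v$-axis is treated symmetrically. Let $m$ be a large integer, to be fixed in Step 2. Until then the constants do not depend on $m$.

Divide $[0,1]$ into $B=\lceil m/h\rceil$ equal bins. Let $n_k\asymp N/m$ be the count of bin $k$, and write $i\in k$ when $U_i$ lies in it. For $i\in k$ and $j\in l$ put
$$
\kappa_{kl}=K\Big(\frac{|k-l|+1}{Bh}\Big),\qquad r_{ij}=\frac{K_{ij}-\kappa_{kl}}{D_i}.
$$
Then $0\le r_{ij}\le C/(mN)$, and $r_{ij}=0$ if $|U_i-U_j|\ge h$. For large $m$, the row sums $r_{i\cdot}$ and column sums $r_{\cdot j}$ are at most $1/2$. Define
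$$
F_{kl}=\kappa_{kl}n_l\sum_{i\in k}D_i^{-1},\qquad R_{kl}=\sum_{i\in k,j\in l}r_{ij},\qquad
\alpha_k=n_k-R_{k\cdot}=F_{k\cdot},\qquad \beta_l=n_l-R_{\cdot l}.
$$
Each observation gives two \emph{data states} $i^U,i^V$, and each bin of each axis gives two \emph{hubs} $k^-,k^+$. For $i\in k$ and $j\in l$, define transition probabilities
$$
Q_0(i^U,j^V)=r_{ij},\quad Q_0(i^U,k^-)=1-r_{i\cdot},\quad Q_0(k^-,l^+)=F_{kl}/\alpha_k,\quad Q_0(l^+,j^V)=1/n_l .
$$
From $i^U$, the next data state visited is $j^V$ with probability $K_{ij}/D_i$. The chain therefore alternates $\S_1$ and $\S_2$, and it is irreducible.

\textit{Step 2: a balanced chain.} We change only the transitions out of hubs, so as to give all data states the same stationary mass. Start with $R'=0$. For every ordered pair $(k,l)$, with $s=\lfloor(k+l)/2\rfloor$, add $R_{kl}$ to both $R'_{ls}$ and $R'_{sk}$. Then $R+R'$ is a sum of closed cycles, so its row sums equal its column sums.

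We have $R'_{kl}\le CN/m^3$. Moreover $R'_{kl}=0$ unless $|k-l|\le m/2+2$, and in that range $F_{kl}\ge cN/m^2$. We now fix $m$ so large that $|R'_{kl}-R'_{lk}|\le F_{kl}/4$ for all $k,l$.

Call a bin \emph{outer} if it meets $[0,4h]\cup[1-4h,1]$. Let $\chi_{kl}=1/2$ if $k$ or $l$ is outer, and $\chi_{kl}=1$ otherwise. Put
$$
\tilde F_{kl}=\tfrac12\chi_{kl}(F_{kl}+F_{lk})+\tfrac12(R'_{kl}-R'_{lk})\quad(k\ne l),\qquad
\tilde F_{kk}=\alpha_k-\sum_{l\ne k}\tilde F_{kl}.
$$
The row sums of $\tilde F$ are the $\alpha_k$. Its column sums are the $\beta_l$, because
$$
\tilde F_{\cdot l}-\tilde F_{l\cdot}=R'_{\cdot l}-R'_{l\cdot}=R_{l\cdot}-R_{\cdot l}=\beta_l-\alpha_l .
$$

We check that $cF\le\tilde F\le CF$ entrywise. If $f_1$ is the density of $U$, then $D_i/\{Nf_1(U_i)\}$ lies in $[1/2-o(1),1+o(1)]$, and equals $1+o(1)$ when $U_i\in[h,1-h]$. Hence $F_{lk}\le\{2+o(1)\}F_{kl}$, and $F_{kl}/8\le\tilde F_{kl}\le2F_{kl}$ for $k\ne l$. In an outer row, $\tilde F_{kl}\le\{7/8+o(1)\}F_{kl}$ for $l\ne k$. Near any other row, $F$ and $R$ are symmetric up to factors $1+o(1)$. The map $R\mapsto R'$ is linear and commutes with transposition, so there $\tilde F_{kl}\le\{1+o(1)\}F_{kl}$ for $l\neq k$. In both cases $F_{kk}/2\le\tilde F_{kk}\le\alpha_k\le CF_{kk}$, as required.

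Let $Q_1$ agree with $Q_0$ at data states, and set
$$
Q_1(k^-,l^+)=\tilde F_{kl}/\alpha_k,\qquad Q_1(l^+,j^V)=(1-r_{\cdot j})/\beta_l\quad(j\in l).
$$
The measure with mass 1 at each data state, $\alpha_k$ at $k^-$ and $\beta_l$ at $l^+$ is invariant for $Q_1$. Put $Q_t=(1-t)Q_0+tQ_1$, and let $\vartheta=Q_1/Q_0-1$ on the common support. The \emph{location} of a state is $U_i$, $V_i$ or its bin, on the appropriate axis. We need three properties.

\begin{itemize}
\item[(a)] $cQ_0\le Q_t\le CQ_0$ for $0\le t\le1$.
\item[(b)] On $\E_n$, deleting $Z_i$ multiplies each transition probability of $Q_t$ between the remaining states by $e^{O(1/N)}$. The factor is 1 unless the starting state is located within $10h$ of $U_i$ or $V_i$ on its axis.
\item[(c)] Call a hub $x$ \emph{interior} if its bin lies in $[10h,1-10h]$, and let $\epsilon_x$ be the value of $\Delta$ for the $5h$-neighbourhood of that bin. For such a hub, on $\E_n$, we have $\vartheta(x,y)=O(\epsilon_x+h)$ and
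\begin{equation}
\vartheta(x,y)=N^{-1}\sum_i\Big\{\psi_{xy}(Z_i)-\int\psi_{xy}\,dP_Z\Big\}+O(\epsilon_x^2+h). \label{lin}
\end{equation}
Here $P_Z$ is the design law, $|\psi_{xy}|\le C$, and $\psi_{xy}(z)=0$ unless the relevant coordinate of $z$ lies in that neighbourhood. The function $\psi_{xy}$ is nonrandom if $y$ is a hub. If $y$ is a data state of observation $j$, it depends on the sample only through $Z_j$.
\end{itemize}

Property (a) follows from the bounds above. For (b), the deletion changes nearby $D_j$, $n_k$ and $F_{kl}$ by factors $e^{O(1/N)}$. It changes $r_{j\cdot}$ and $r_{\cdot j}$ by $O(1/N)$, and the entries of $R$ and $R'$ by $O(1)$. Since $\tilde F_{kl}\asymp F_{kl}\asymp F_{lk}$, and these are of order $N$ when $|k-l|\le m/2+2$, the relative change in $\tilde F_{kl}$ is $O(1/N)$ too.

For (c), let $f_0$ be the marginal density at the centre of the bin. Measure length in units of $h$, give each $U_i$ mass $1/(Nf_0)$, and write the resulting measure on the neighbourhood as Lebesgue measure plus $\upsilon$. Every subinterval $I$ has $|\upsilon(I)|\le\epsilon:=C(\epsilon_x+h)=o(1)$. The quantities
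$$
n_l/(Nf_0),\qquad \sum_{i\in l}D_i^{-1},\qquad R_{ll'}/(Nf_0),\qquad r_{\cdot j}
$$
are single or double integrals against this measure, over boundedly many bins. The integrands are $1$, $1/(1+K*\upsilon)$ and $(K-\kappa_{ll'})/(1+K*\upsilon)$. By (K), convolving $K$ with $\upsilon$, or with its restriction to a bin, gives a function whose supremum and variation are $O(\epsilon)$. Integrating such a function against $\upsilon$ gives $O(\epsilon^2)$. So each quantity equals its value at $\upsilon=0$, plus a linear term of size $O(\epsilon)$ with bounded integrand, plus $O(\epsilon^2)$.

Now $\vartheta(x,y)$ is a rational function of boundedly many of these quantities, with denominators bounded away from zero; the possibly small factor $\kappa_{kl}$ cancels in $F_{lk}/F_{kl}$. It vanishes at $\upsilon=0$, since then $F$ and $R$ are symmetric and $r_{\cdot j}$ does not depend on $U_j$. Finally, $\upsilon$ differs from the centred empirical measure by a density of size $O(h)$. This proves (c).

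\textit{Step 3: Kemeny's constant.} Let $\bar Q_t$ be the chain $Q_t$ observed only at the $4B$ hubs, and let $\bar\pi_t$ be its stationary law. Kemeny's constant $\mathcal K_t$ is the mean time for $\bar Q_t$ to hit a target drawn from $\bar\pi_t$, counting zero if it starts there. It does not depend on the starting state. Let $\Sigma_s(t)$ be the sum, over spanning forests of the hubs directed towards $s$ roots, of the product of $\bar Q_t$ over the edges. For any finite irreducible chain,
\begin{equation}
\mathcal K_t=\Sigma_2(t)/\Sigma_1(t). \label{forest}
\end{equation}
Also, $\Sigma_1(t)$ is the product of the nonzero eigenvalues of $I-\bar Q_t$, and $\mathcal K_t$ is the sum of their reciprocals. These are consequences of the matrix-forest theorem; see Pitman and Tang (2018).

We first show that
\begin{equation}
\Lambda_n\le6(1+\mathcal K_0). \label{LK}
\end{equation}
Let $e=(\I-\PP)g$. Its stationary mean is zero, so $\max_i|e_i|\le\osc(e)$. Put $g(i^V)=g_i$, and at any other state let $g$ be its expected value at the first state of the form $j^V$ that is visited. Then $|g-Q_0g|\le\osc(e)$ everywhere. By optional stopping, $|g(x)-g(y)|$ is at most $\osc(e)$ times the mean hitting time of $y$ from $x$. From any state, the mean time to the next visit to a hub is at most 3. Averaging over $y$ with law $\bar\pi_0$ gives $|g(x)-\bar\pi_0g|\le3(1+\mathcal K_0)\osc(e)$, which proves (\ref{LK}).

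Next we show that
\begin{equation}
\mathcal K_1\le Ch^{-2},\qquad \Sigma_1(t)\ge e^{-C/h}\quad(0\le t\le1). \label{bal}
\end{equation}
The chain $\bar Q_1$ has invariant masses $\alpha_k,\beta_l\asymp N$. Let $\mathcal D$ be its Dirichlet form for these masses. On each axis, every edge of the path $1^-,1^+,2^-,2^+,\dots,B^+$ carries a flow of at least $cN$ in one direction. Each observation also carries a flow of at least $1/4$ from a hub of the $u$-axis to a hub of the $v$-axis. Therefore some pair of hubs on different axes has squared difference at most $C\mathcal D(g)/n$. The Cauchy--Schwarz inequality along the two paths then gives $\osc(g)^2\le C\mathcal D(g)/(Nh)$.

Let $\mathcal S$ be the symmetric part of $I-\bar Q_1$ on the centred functions in $L^2(\bar\pi_1)$, with eigenvalues $\sigma_1\le\dots\le\sigma_{4B-1}$. The last bound gives $\sigma_1\ge ch^2$. Comparison with the two paths, whose Laplacians each have eigenvalues $4\sin^2\{\pi j/(4B)\}$, $0\le j<2B$, gives $\sigma_j\ge c(jh)^2$ for $j\ge2$.

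On the centred functions write $I-\bar Q_1=\mathcal S^{1/2}(I+\Omega)\mathcal S^{1/2}$, with $\Omega$ antisymmetric. Then $\det(I+\Omega)\ge1$ and $\|(I+\Omega)^{-1}\|\le1$. Hence $\mathcal K_1\le\sum_j\sigma_j^{-1}\le Ch^{-2}$ and $\Sigma_1(1)\ge\prod_j\sigma_j\ge e^{-C/h}$. Only the first step of a passage from one hub to the next depends on $t$, so (a) gives $\bar Q_t\ge c\bar Q_1$. This proves (\ref{bal}).

\textit{Step 4: leaving one out.} For $\lambda\in\{0,h^2\}$ put $\Xi_\lambda(t)=\Sigma_1(t)+\lambda\Sigma_2(t)$. By (\ref{forest}), $\log(1+h^2\mathcal K_t)=\log\Xi_{h^2}(t)-\log\Xi_0(t)$. In view of (\ref{LK}) and (\ref{bal}), it suffices to prove that, for both values of $\lambda$ and all $t\in[0,1]$,
\begin{equation}
\Big|E\Big\{1_{\E_n}\frac{d}{dt}\log\Xi_\lambda(t)\Big\}\Big|\le C\Big(1+\frac1{Nh}\Big). \label{goal}
\end{equation}

Expand each entry of $\bar Q_t$ as a sum over paths through data states. Then $\Xi_\lambda(t)$ becomes a sum over \emph{configurations} $\omega$. A configuration consists of a forest with one or two roots, together with one such path for each edge. Its weight is the product of $Q_t$ over all the steps, multiplied by $\lambda$ if there are two roots. Let $\langle\cdot\rangle$ denote the average with these weights, and let $\langle\cdot\rangle_i$ be the same average for the sample without $Z_i$.

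Let $|\omega|$ be the total number of steps. A data state moves to a hub with probability at least $1/2$. So the sum of the weights multiplied by $(3/2)^{|\omega|}$ is at most $(4B)^2C^{4B}$. By Jensen's inequality and (\ref{bal}),
\begin{equation}
\langle|\omega|\rangle\le C/h\ \mbox{ on }\E_n,\qquad \langle|\omega|\rangle_i\le C/h\ \mbox{ on }\E_n^i. \label{length}
\end{equation}

For a hub $x$ that is not a root, let $\omega_x$ be the state that follows $x$ on its path. Then
$$
\frac d{dt}\log\Xi_\lambda(t)=\Big\langle\sum_x\frac{\vartheta(x,\omega_x)}{1+t\vartheta(x,\omega_x)}\Big\rangle .
$$
Only $O(1)$ hubs are not interior. By (a) and (c), on $\E_n$,
\begin{equation}
\frac d{dt}\log\Xi_\lambda(t)=N^{-1}\sum_i\langle\Phi(Z_i,\omega)\rangle+O\Big(1+\sum_x\epsilon_x^2\Big), \label{der}
\end{equation}
where $\Phi(z,\omega)=\sum_x\{\psi_{x\omega_x}(z)-\int\psi_{x\omega_x}\,dP_Z\}$, summed over interior hubs other than roots. By (\ref{KW}), $E\sum_x\epsilon_x^2\le C/(Nh)$. Also $|\Phi|\le C$, because only $O(1)$ of the terms $\psi_{x\omega_x}(z)$ are nonzero and each of the $O(1/h)$ integrals is $O(h)$.

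If $\omega$ is a configuration of the reduced sample, then $\Phi(\cdot,\omega)$ is centred and does not depend on $Z_i$. Thus $E\{1_{\E_n^i}\langle\Phi(Z_i,\omega)\rangle_i\}=0$, and
\begin{equation}
|E\{1_{\E_n}\langle\Phi(Z_i,\omega)\rangle\}|\le CE(1_{\E_n}d_i)+CP(\E_n^c), \label{loo}
\end{equation}
where $d_i$ is the total variation distance between the laws defining $\langle\cdot\rangle$ and $\langle\cdot\rangle_i$.

Let $w$ and $w_i$ be their unnormalized weights, with $w_i=0$ on configurations that visit $i^U$ or $i^V$. Comparing both laws with the one proportional to $\min(w,w_i)$ gives $d_i\le\langle(1-w_i/w)_+\rangle+\langle(1-w/w_i)_+\rangle_i$. Let $v_i(\omega)$ count the steps that start within $10h$ of $U_i$ or $V_i$ on the respective axis. By (b),
$$
d_i\le\langle1\{\omega\mbox{ visits $i^U$ or $i^V$}\}\rangle+CN^{-1}\langle v_i\rangle+CN^{-1}\langle v_i\rangle_i .
$$
Summed over $i$, the indicators give at most $|\omega|$, and $\sum_iv_i\le CN|\omega|$ on $\E_n$. For the last term we integrate over $Z_i$ first, which gives $E(1_{\E_n^i}\langle v_i\rangle_i)\le ChE(1_{\E_n^i}\langle|\omega|\rangle_i)$. By (\ref{length}), therefore, $\sum_iE(1_{\E_n}d_i)\le C/h$. Together with (\ref{der}) and (\ref{loo}), this proves (\ref{goal}). The assertions about $T_n$ and $\V_n$ follow from Markov's inequality and Lemma 1. \qed

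\textbf{Proof of Corollary 1}. In (i), $1/(nh^2)$ is bounded, so Theorem 2 and Lemma 1 give the result. Theorem 2 also gives the upper bounds in (ii).

For the lower bounds, partition $[0,1)$ into consecutive intervals $J_s$ of lengths $1/\{s(s+1)\}$, $s\ge1$. On $J_s\times J_s$ put a ladder with $L_s=2^s+1$ and step $a_s=|J_s|/L_s$, using the $\rho$ of Lemma 2. Their sum has uniform marginals. Let $f^{(s)}$ be the density obtained by replacing the first $s$ ladders with the constant density of the same mass on $(J_1\cup\dots\cup J_s)^2$. Define
$$
f=\sum_{s\ge1}7\cdot8^{-s}f^{(s)} .
$$
This density has uniform marginals and is positive on $(0,1)^2$.

Since $a_s/a_{s+1}\to2$, for every small $h$ there is an $s$ with $\rho^{-10}\le a_s/h\le4\rho^{-10}$. For this $s$ we have $L_s\asymp2^s\asymp1/(h\log^2n)$. The probability that some observation comes from a component $f^{(s')}$ with $s'\ge s$ is $O(n8^{-s})=O(nh^3\log^6n)=o(1)$. Given that none does, the observations are independent draws from a mixture of the $f^{(s')}$, $s'<s$. This mixture satisfies the hypotheses of Lemma 2 with $J=J_s$. Hence
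$$
\log\Lambda_n\ge cn^{2\delta-1}/\log^2n
$$
with probability tending to one, and Lemma 1 completes the proof of (ii).

It remains to verify the last statement of Remark 2. By (\ref{resid}), the map $\Y\mapsto\m_2$ has $o$-norm at least $cn^{-3}\Lambda_n-1$. With probability tending to one, therefore, some difference of two entries of $\m_2$ is conditionally normal with standard deviation at least $n^{-4}\Lambda_n$. So $\osc(\m_2)\ge n^{-5}\Lambda_n$ with probability tending to one. A cycle increases the oscillation of the current iterate by at most $2\osc(\Y)=O_P(n^{1/2})$. Starting from zero, at least $n^{-6}\Lambda_n$ cycles are thus needed to halve the error, while $T_n$ cycles suffice. \qed

\section*{References}

\begin{description}
\item Avin, C., Kouck\'y, M. and Lotker, Z. (2008). How to explore a fast-changing world. In \textit{Proc. 35th International Colloquium on Automata, Languages and Programming} 121--132.

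\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models (with discussion). \textit{Ann. Statist.} \textbf{17} 453--555.

\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \textit{Ann. Statist.} \textbf{9} 586--596.

\item Harmer, G. P. and Abbott, D. (1999). Parrondo's paradox. \textit{Statist. Sci.} \textbf{14} 206--213.

\item Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. \textit{Trans. Amer. Math. Soc.} \textbf{87} 173--186.

\item Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. \textit{Ann. Statist.} \textbf{38} 2857--2883.

\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \textit{Ann. Statist.} \textbf{27} 1443--1490.

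\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{43} 309--318.

\item Olshevsky, A. and Tsitsiklis, J. N. (2011). Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454.

\item Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. \textit{Ann. Statist.} \textbf{25} 186--211.

\item Pitman, J. and Tang, W. (2018). Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. \textit{Bernoulli} \textbf{24} 1942--1972.

\item Xia, Y. (2009). A note on the backfitting estimation of additive models. \textit{Bernoulli} \textbf{15} 1148--1153. arXiv:0903.3470.

\item Zou, L. and Ding, L. (2024). Kernel multigrid: accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.
\end{description}

\end{document}
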